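# RELAY: Near-Optimal Label-Private Bilevel Optimization from a Single Noisy Release

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, a common way to protect labels is to randomize each one before it enters a gradient. Long training then faces a dilemma: fresh noise spends privacy on every pass, while frozen noise can be overfitted. We show that this dilemma costs only logarithmic factors. The label holder sends one $(\epsilon,0)$-locally private message about $n$ labels from $C$ classes, with $\epsilon\le1$. From that message we answer $M$ adaptively chosen, bounded, vector-valued queries with error $\tilde O(\sqrt{C\log M}/(\epsilon\sqrt n))$, in any dimension. We apply this to smooth nonconvex-strongly-convex bilevel problems whose per-sample derivatives have bounded deviation. After any number $K$ of outer iterations, the average squared hypergradient is $O(1/K)+\tilde O(C/(\epsilon^2n))$. When $n\ge4C^2/\epsilon^2$, no locally private protocol, however interactive, improves the second term by more than logarithmic factors. Given unlabeled data, the guarantee also holds for the population objective. Thus, for fixed $C$ and $\epsilon$, an $\alpha$-stationary point needs only $\tilde O(\alpha^{-2})$ labels, against the $\alpha^{-3}$ samples used by optimal stochastic gradient methods.

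## 1 Introduction

In vertical federated learning (VFL), several parties hold different features of the same examples, and one party holds the labels. BAMBI (Anonymous) brought bilevel optimization to this setting, with the aim of obtaining privacy at no loss in convergence rate. Its private variant perturbs gradients by the method of Yang et al. (2022), which amounts to adding noise to each label. However, BAMBI's convergence theorem concerns the non-private variant. Its privacy proof treats a changed label as occurring in only one minibatch. The accuracy attainable when labels must stay private throughout a long run was left open.

For convex problems the question is understood (Ghazi et al., 2021; Chua et al., 2026), because one pass over the data suffices. For nonconvex problems, the best dimension-free bound we can extract from earlier work on locally randomized labels is a gradient norm of order $(C/(\epsilon^2n))^{1/3}$. It comes from running a variance-reduced method (Fang et al., 2018; Yang et al., 2021) for one pass on unbiased noisy losses. The exponent $1/3$ is optimal in the stochastic gradient oracle model (Arjevani et al., 2023).

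Other results assume a trusted curator. Those for bilevel problems (Kornowski, 2024; Lowy & Liu, 2025) protect whole examples and depend on the dimension. Closest to us, Ghazi et al. (2024) answer adaptive vector queries on the training set with error $\tilde O(1/\sqrt{\epsilon n})$. Their dependence on $C$ and $\epsilon$ is better than ours. However, they provide only $(\epsilon,\delta)$-privacy, and their curator uses the true labels and the per-sample gradients together throughout training.

Reusing noisy labels is a problem of adaptive data analysis. On a finite universe, the classical bound for many scalar queries scales as $\alpha^{-3}$ (Bassily et al., 2016). This is nearly tight if answers must also be accurate on the sample (Lyu & Talwar, 2024), a requirement we do not impose. Gribelyuk et al. (2026) take up the gap that remains without this requirement, and Huh (2026) studies distributions that are dense relative to a known one. We claim no priority for scalar queries on a finite universe. Our queries are vector-valued, our feature space is arbitrary, and the labels are seen only through local noise.

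Our contributions are as follows.

- We construct an oracle that reuses one private release for exponentially many adaptive vector queries. Up to logarithms, its error equals the optimal local error for a single query, provided $\epsilon\le1$ and $n\ge4C^2/\epsilon^2$ (Theorems 1 and 4).
- We build the bilevel algorithm RELAY on this oracle. Under Assumptions 1–3 and for $\epsilon\le1$, it reaches hypergradient norm $\tilde O((C/(\epsilon^2n))^{1/2})$ with polynomially many derivative evaluations. This holds on the training set and, given unlabeled data, on the population (Theorem 2). Single-level nonconvex learning is a special case.
- When the feature distribution is known, and with no bound on running time, we extend the population result to $1\le\epsilon\le\log C$ and to non-private labels (Section 5).

Several ingredients are borrowed. The lazily updated public hypothesis comes from Hardt & Rothblum (2010) and, for labels, Ghazi et al. (2024). Charging a holdout set only when it disagrees, and counting short transcripts, comes from Dwork et al. (2015) and Blum & Hardt (2015). Probing along Gaussian directions follows Sow et al. (2021) and BAMBI. Our improvement comes from a hierarchy of holdouts that correct one another with geometrically growing weights.

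**Notations.** We write $[n]=\{1,\dots,n\}$ and $P(u)=\mathbb E_{z\sim P}\,u(z)$. Norms are Euclidean for vectors and operator norms for matrices. The function $\operatorname{clip}$ truncates to $[-1,1]$, and $\tilde O$ hides logarithmic factors. Throughout, $n\ge16$, $C\ge2$ and $\beta\in(0,1/2)$.

## 2 Problem Formulation

An example has features $a=[a_1,\dots,a_l]$, split among $l$ parties, and a label $b\in[C]$. The variables $x$ and $y$ are split in the same way. The problem is

$$
\min_x F(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y), \tag{1}
$$

where $f(x,y)=\mathbb E_{P_{\rm up}}f(x,y;a,b)$ and $g(x,y)=\mathbb E_{P_{\rm low}}g(x,y;a,b)$. The losses can be evaluated at any candidate label.

Let $P$ be either of the two distributions, and let $D$ be its feature marginal. We treat two settings.

- **Training-set setting.** $P$ is uniform on $n$ fixed examples, as in BAMBI. The index of an example counts as part of its features. The upper- and lower-level datasets are disjoint.
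- **Population setting.** We have $n$ independent labeled examples from $P$ and can draw unlabeled examples from $D$. The two datasets are independent.

A protocol is **$(\epsilon,0)$-label private** if changing one label changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. It is **$\epsilon$-local** if, given the features, the transcript $\Gamma$ has a density of the form

$$
\prod_i q_i(\Gamma,b^i),\qquad q_i(\Gamma,b)\le e^\epsilon q_i(\Gamma,b')\quad\text{for all }b,b'. \tag{2}
$$

This class covers per-label randomization with arbitrary interaction and repeated use of labels. The output is computed from the transcript and the features.

A **query** is a function $G(a,b)$ with values in the unit ball of a Euclidean space of any dimension. Its true answer is $P(G)$. An **adaptive analyst** chooses each query from the previous answers. It may know $P$, but it has no other access to the oracle's data or randomness.

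## 3 Proposed Algorithms

### 3.1 A Reusable Label Oracle

**Challenges of Reusing Noisy Labels.** For binary labels, BAMBI's perturbed gradient is the gradient at the label $b+z$, where $z$ is Laplace noise of scale $1/\epsilon$ and the loss is extended affinely in the label. If $z$ is redrawn on every pass, averaging recovers $b$.

If $z$ is frozen, the optimizer can fit it. Take all labels equal to $0$, and give example $i$ the loss $-\cos t+b\sin t\sin w_i$. The true objective is $-\cos t$. Minimizing the noisy objective over $w$ leaves $-\cos t-\bar z\,|\sin t|$, where $\bar z=\frac1n\sum_i|z_i|$. Every global minimizer therefore has true gradient norm $\bar z/\sqrt{1+\bar z^2}$. As $n\to\infty$, this tends to $1/\sqrt{1+\epsilon^2}$.

**The Release.** Let $J=\lceil\log_2n\rceil+1$. We use randomized response on the one-hot encoding (Erlingsson et al., 2014).

> **Algorithm 1: Release, run once by the label holder.**
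>
> A *report* of label $b$ is the vector $\tilde b\in\mathbb R^C$ with $\tilde b_c=(1+\sigma_c/\rho)/2$. The $\sigma_c$ are independent signs, with mean $\rho$ for $c=b$ and mean $-\rho$ otherwise.
>
> - *Training-set setting.* Set $\rho=\tanh(\epsilon/(4J))$ and send $J$ independent reports of each label. Batch $S_j$ consists of all $n$ examples with their $j$-th reports.
> - *Population setting.* Set $\rho=\tanh(\epsilon/4)$ and send one report of each label. Form disjoint batches $S_1,\dots,S_J$ of size $\lfloor n/J\rfloor$.

**The Cascade.** The oracle has levels $0,\dots,J$. Level $j$ keeps a bounded function $r_j(a,c)$, initially zero. Write $r(a)=(r(a,c))_{c\in[C]}$ and define the potentials

$$
\begin{aligned}
\Psi_0(r)&=\mathbb E_{a\sim D}\log\Big(\frac1C\sum_c e^{r(a,c)}\Big),\\
\Psi_j(r)&=\frac1{|S_j|}\sum_{(a,\tilde b)\in S_j}\Big(\langle r(a),\tilde b\rangle+\|r(a)\|^2\Big)+\frac12\,\mathbb E_{a\sim D}\|r(a)\|^2,\qquad j\in[J].
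\end{aligned}\tag{3}
$$

For a scalar function $u$, level $j$ estimates $P(u)$ by

$$
E_j(u)=\tfrac{d}{ds}\Psi_j(r_j+su)\big|_{s=0}.
$$

In particular $E_0(u)=\pi(u)$, where $\pi$ draws $a\sim D$ and then a label from $\operatorname{softmax}(r_0(a))$. In the training-set setting, level $j\ge1$ simply uses the corrected labels $\tilde b+3r_j(a)$.

For at most $M$ queries, set $H=3C$, $\nu=n\epsilon^2/(50J^2)$, and

$$
\begin{gathered}
T=M+n,\qquad Q=\lceil\log_2(4T/\beta)\rceil,\qquad \Lambda=\log(32QTJ/\beta),\\
\lambda=\sqrt{2\log n},\qquad \tau=4\sqrt{H\Lambda/\nu},\qquad \eta=\tau/(2H).
\end{gathered}\tag{4}
$$

> **Algorithm 2: Cascade.** On query $G$, repeat the following *round* until an answer is returned.
>
> 1. Draw standard Gaussian vectors $w_1,\dots,w_Q$ and form the *tests* $u_q=\operatorname{clip}(\langle w_q,G\rangle/\lambda)$.
> 2. Compute $d_{q,j}=E_j(u_q)-E_{j-1}(u_q)$ for $q\in[Q]$ and $j\in[J]$.
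> 3. If every $|d_{q,j}|\le\tau$, return $\pi(G)$.
> 4. Otherwise take the lexicographically first $(q,j)$ with $|d_{q,j}|>\tau$, let $s=\operatorname{sign}d_{q,j}$, and *update*
> $$r_{j-1}\leftarrow r_{j-1}+\eta s\,u_q,\qquad r_j\leftarrow r_j-\tfrac12\eta s\,u_q.$$
>
> The states persist between queries. After $T$ rounds in total, any remaining queries are answered by $\pi(G)$ without testing.

Expectations under $D$ are finite sums in the training-set setting. In the population setting they are estimated from fresh unlabeled examples.

### 3.2 The RELAY Algorithm

RELAY runs one cascade for each dataset and performs approximate implicit differentiation (Ghadimi & Wang, 2018). The constants $\ell$, $\kappa$ and $D_0$ are defined in Section 4.1.

A hat denotes a derivative obtained from a cascade. To obtain it, subtract the derivative at one fixed feature–label pair, and divide by $\ell$ (by $\ell\|v\|$ for a Hessian product with $v\ne0$). Submit the result as a query, and undo the normalization in the answer. The outcome is the derivative under the current soft labels of level $0$.

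> **Algorithm 3: RELAY.** Set $N=\lceil2\kappa\log((3+D_0)n)\rceil$, $M=K(2N+1)$ and $y=y^0$. For $k=0,\dots,K-1$:
>
> 1. Repeat $N$ times: $y\leftarrow y-\ell^{-1}\widehat{\nabla_yg}(x^k,y)$.
> 2. Obtain $\widehat{\nabla f}(x^k,y)$ and set $v=0$.
> 3. Repeat $N$ times: $v\leftarrow v-\ell^{-1}\big(\widehat{\nabla^2_{yy}g\,v}-\widehat{\nabla_yf}\big)$.
> 4. Set $h^k=\widehat{\nabla_xf}-\widehat{\nabla^2_{xy}g\,v}$ and $x^{k+1}=x^k-h^k/(8\ell\kappa^3)$.

## 4 Theoretical Analysis

This section states the results. Complete proofs are in the Appendix.

### 4.1 Convergence Analysis of RELAY

**Assumption 1 (Lipschitz continuity).** The functions $f,\nabla f,\nabla g,\nabla^2g$ are $\ell$-Lipschitz in $(x,y)$.

**Assumption 2 (Strong convexity and initialization).** For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex. Also $F(x^0)-\inf F\le\Delta$ and $\|y^0-y^*(x^0)\|\le D_0$. We write $\kappa=\ell/\mu$.

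**Assumption 3 (Bounded deviation).** The per-sample derivatives $\nabla f$, $\nabla_yg$ and $\nabla^2g$ are unbiased. At each $(x,y)$, each of them differs by at most $\ell$ in norm between any two feature–label pairs.

Assumption 3 is a uniform version of BAMBI's bounded-variance assumption. It places the queries of Algorithm 3 in the unit ball.

**Proof Sketch.** We use the Lyapunov function $\mathbb V=\sum_j2^j\Psi_j(r_j)$. Updates preserve the identity $\sum_j2^jr_j=0$, so

$$
\mathbb V=\sum_{j=0}^J2^j\big(\Psi_j(r_j)-P(r_j)\big). \tag{5}
$$

An update between levels $j-1$ and $j$ lowers $\mathbb V$ by order $2^j\tau^2/H$, whichever of the two levels was wrong. On the other hand, batch $j$ influences the run only through updates that involve level $j$. Its term in (5) can therefore fall only in proportion to the number of those updates. Comparing the two effects shows that updates become geometrically rarer up the hierarchy. The top level is never updated, so it remains an unused holdout.

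**Lemma 1.** *Let $P$ be a distribution on any measurable space. Run Algorithm 2 with potentials $\Psi_0,\dots,\Psi_J$ and parameters (4). Suppose that $\Psi_0$ is deterministic, that $\Psi_1,\dots,\Psi_J$ are independent, that every $\Psi_j(0)=0$, and that $E_0$ is always expectation under a probability distribution $\pi$. Suppose also that, for every fixed bounded $r$:*

- *(P1) $\frac{d^2}{ds^2}\Psi_j(r+su)\le H$ for all $j$, all $s$ and all $u$ with $|u|\le1$.*
- *(P2) $\Pr[\Psi_j(r)-P(r)<-t/\nu]\le e^{-t}$ for all $j\ge1$ and $t\ge1$.*
- *(P3) $\Psi_0(r)-P(r)\ge-R$, where $R\nu\le n$.*

*Then for every adaptive analyst, with probability at least $1-\beta$, all $M$ answers have error at most $4\lambda J\tau+40/n$.*

**Lemma 2.** *Let $\epsilon\le1$ and $C\le n$. In both settings, the potentials (3) satisfy the hypotheses of Lemma 1 with $H=3C$, $\nu=n\epsilon^2/(50J^2)$ and $R=\log C$.*

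These two lemmas give the main guarantee for the oracle.

**Theorem 1.** *Let $\epsilon\in(0,1]$. In both settings and for every adaptive analyst, with probability at least $1-\beta$, Algorithms 1 and 2 answer all $M$ queries with error at most*

$$
\alpha=O\!\left(\frac{\log^{5/2}n\,\sqrt{C\log(Mn/\beta)}}{\epsilon\sqrt n}\right).
$$

*The implied constant is absolute. In the population setting, the number of unlabeled examples used is polynomial in $M,n,C,1/\beta$ and independent of the dimension.*

**Lemma 3.** *Under Assumptions 1–3, suppose that every query of Algorithm 3 is answered with error at most $\alpha$, where $\alpha\ge1/n$. Then*

$$
\frac1K\sum_{k=0}^{K-1}\|\nabla F(x^k)\|^2\le\frac{16\ell\kappa^3\Delta}{K}+(18\ell\kappa^3\alpha)^2 .
$$

**Theorem 2.** *Let $\epsilon\in(0,1]$ and let Assumptions 1–3 hold. In both settings and for every $K$, with probability at least $1-2\beta$, RELAY satisfies*

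$$
\frac1K\sum_{k=0}^{K-1}\|\nabla F(x^k)\|^2\le\frac{16\ell\kappa^3\Delta}{K}+O\!\left(\ell^2\kappa^6\,\frac{C\log^5n\,\log(KNn/\beta)}{\epsilon^2n}\right).
$$

**Remark 1.** With the problem constants fixed, $\tilde O(C/(\epsilon^2\alpha^2))$ private labels give an $\alpha$-stationary point of the population objective. No assumption is made on the size of the model. This is consistent with the $\alpha^{-3}$ oracle lower bound of Arjevani et al. (2023), since RELAY also uses unlabeled examples and evaluates losses at labels that were not observed.

### 4.2 Computation Complexity Analysis of RELAY

Each cascade runs at most $M+n$ rounds. In the training-set setting it stores $J+1$ tables of size $n\times C$. A round requires $Q$ directional derivatives for each example and class, together with $O(QJnC)$ arithmetic operations. With the problem constants fixed, taking $K=n$ makes the first term of Theorem 2 no larger in order than the second. This takes $\tilde O(n)$ passes over the data. RELAY therefore does more computation than a one-pass method in exchange for using fewer labels.

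The tests fit the split architecture. Suppose the loss is $\mathcal L(e,c)$, where $e=\sum_me_m$ and party $m$ computes the embedding $e_m$ from its own parameters and features. The first and second directional derivatives of the loss are

$$
\langle\nabla\mathcal L,\partial_we\rangle
\qquad\text{and}\qquad
(\partial_we)^\top\nabla^2\mathcal L\,(\partial_ve)+\langle\nabla\mathcal L,\partial_w\partial_ve\rangle .
$$

Each party can thus draw its own block of $w$ and send directional derivatives of its own embedding to the party that runs the cascade. As in BAMBI, raw features are not transmitted.

### 4.3 Label Privacy Analysis of RELAY

**Theorem 3.** *RELAY is $\epsilon$-local, and hence $(\epsilon,0)$-label private, for all $K$ and $N$. This holds even if all parties other than the label holder collude.*

Next we show that further interaction with the labels would not improve the rate. Put $I_\epsilon=\sinh^2(\epsilon/2)$. Then $I_\epsilon\ge\epsilon^2/4$, and $I_\epsilon=\Theta(\epsilon^2)$ for $\epsilon\le1$.

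**Theorem 4.** *Consider problems that satisfy Assumptions 1–3 with $\ell=3$, $\mu=1$, $\Delta=2$ and $D_0=0$. For each protocol in the classes below, there is such a problem on which its output $\hat x$ obeys the stated bound.*

1. *Population setting, $\epsilon$-local protocols, any $\epsilon>0$, and $nI_\epsilon\ge C^2$: $\ \mathbb E\|\nabla F(\hat x)\|^2\ge C/(72nI_\epsilon)$.*
2. *Training-set setting, all $(\epsilon,0)$-label private protocols, and $\epsilon\le1$: $\ \mathbb E\|\nabla F(\hat x)\|^2\ge3/(4n)$.*
3. *Training-set setting, $\epsilon$-local protocols, $\epsilon\le1$, and $nI_\epsilon\ge C^2$: $\ \mathbb E\|\nabla F(\hat x)\|^2\ge C/(384nI_\epsilon)$.*

Take $K=n$ and $\beta=1/n$ in Theorem 2, and output a uniformly random iterate. Since $\|\nabla F\|\le2\ell\kappa$ everywhere, the resulting mean-square bound matches parts 1 and 3 up to logarithms when $\epsilon\le1$. For fixed $C$ and $\epsilon\le1$, part 2 shows that even a trusted curator cannot improve the exponent of $n$.

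## 5 Extension to Other Privacy Levels

Lemma 1 is not specific to labels. With different potentials, it applies whenever the unknown distribution is dominated by a known one.

**Theorem 5.** *Let $P$ and $P_0$ be distributions on any measurable space with $P\le e^LP_0$, where $L\ge1$. Suppose that expectations under $P_0$ can be computed exactly. Given $n$ independent draws from $P$, with probability at least $1-\beta$, a cascade answers $M$ adaptive queries with values in a Euclidean unit ball, each with error*

$$
O\Big((L+\log n)\log^2n\,\sqrt{\log(Mn/\beta)/n}\Big).
$$

The reports of any fixed $\epsilon$-locally private randomizer, on any data domain, meet the domination condition with $L=\max\{1,\epsilon\}$. Indeed, take $P_0$ to be the law of its output on a dummy input.

**Corollary 1.** *Consider the population setting under Assumptions 1–3, with fixed problem constants and no bound on running time. One can achieve $\mathbb E\|\nabla F(\hat x)\|^2$ of the following orders.*

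1. *$\tilde O(C/(e^\epsilon n))$ from one $\epsilon$-local release, if $1\le\epsilon\le\log C$ and the feature distributions are known. This is optimal among $\epsilon$-local protocols up to logarithms when $nI_\epsilon\ge C^2$.*
2. *$\tilde O(\log^2C/n)$ without privacy, if the feature distributions are known.*
3. *$\tilde O(\log^2|\mathcal Z|/n)$ without privacy and without unlabeled data, if the examples lie in a known finite set $\mathcal Z$ with $|\mathcal Z|\ge2$.*

## 6 Conclusion and Discussion

For smooth nonconvex-strongly-convex problems with bounded per-sample deviation, one locally private release of the labels supports a training run of any length. In the range covered by Theorem 4, finding a stationary point requires no more labels, up to logarithms, than estimating a single gradient.

The results have several limits. Only labels receive a formal privacy guarantee, and embeddings may reveal features. Outside finite domains, the population bounds need unlabeled data. We have not optimized the logarithmic factors or the dependence on $\kappa$. We also leave open the optimal rate when $nI_\epsilon<C^2$, and the training-set rate for large $\epsilon$. This work is theoretical and includes no experiments.

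## Appendix A: Complete Proofs for Section 4.1

### A.1 Proof of Lemma 1

To cover the use of unlabeled examples, we allow each $E_j(u_q)$ to be computed approximately, from level $j$'s own data and from auxiliary randomness. We assume that, except with probability $\beta/4$, all these errors are at most $\tau/16$. On that event, an update implies $|d_{q,j}|\ge7\tau/8$ for the exact difference, whose sign is $s$. An answer implies $|d_{q,j}|\le9\tau/8$ for all exact differences.

Let $W$ collect the analyst's randomness, the Gaussian vectors and the auxiliary randomness, all drawn in advance. It is independent of the potentials.

Let $U_j$ be the number of updates made to the pair $(j-1,j)$ during the whole run. Put $U_{J+1}=0$ and $S=\sum_{j=1}^J2^jU_j$.

**Step 1: Descent.** By (P1), an update of the pair $(j-1,j)$ changes $\mathbb V$ by at most

$$
2^{j-1}\Big(\eta sE_{j-1}(u_q)+\tfrac{H\eta^2}{2}\Big)+2^j\Big(-\tfrac{\eta s}{2}E_j(u_q)+\tfrac{H\eta^2}{8}\Big)
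=2^{j-1}\Big(-\eta|d_{q,j}|+\tfrac{3H\eta^2}{4}\Big).
$$

Since $\eta=\tau/(2H)$ and $|d_{q,j}|\ge7\tau/8$, this is at most $-2^j\tau^2/(8H)=-2^j\cdot2\Lambda/\nu$. Initially $\mathbb V=0$. Hence, at the end of the run,

$$
\mathbb V\le-2\Lambda S/\nu. \tag{6}
$$

Each update changes $\sum_j2^jr_j$ by $2^{j-1}\eta su_q-2^j\eta su_q/2=0$, so (5) holds.

**Step 2: A level is overfitted only through its own updates.** Fix $j\ge1$. Define its *record* to be the list of updates that involve level $j$. An entry specifies the round, the index $q$, which neighbor took part, and the sign $s$. There are at most $(4QT)^m$ records of length $m$.

Given $W$, the potentials $(\Psi_i)_{i\ne j}$ and a candidate record, we *replay* the interaction without using $\Psi_j$:

- In a listed round, perform the listed update.
- In an unlisted round, run Algorithm 2 while ignoring the comparisons that involve level $j$.

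The replay is well defined because the analyst sees only answers computed by level $0$.

With the true record, the replay reproduces the true run, by induction on the rounds. Indeed, in an unlisted round the true run either finds no disagreement, or finds its first disagreement at a pair not involving level $j$.

Now condition on $W$ and $(\Psi_i)_{i\ne j}$. Each candidate record then determines a fixed final state $r_j$, and the law of $\Psi_j$ is unchanged. Apply (P2) with $t=m\Lambda$ to every record of length $m\ge1$. The total failure probability is at most

$$
\sum_{m\ge1}(4QTe^{-\Lambda})^m=\sum_{m\ge1}\Big(\frac{\beta}{8J}\Big)^m\le\frac{\beta}{4J}.
$$

The empty record gives $r_j=0$. Therefore, except with probability $\beta/4$, the final states satisfy

$$
\Psi_j(r_j)-P(r_j)\ge-(U_j+U_{j+1})\Lambda/\nu\qquad\text{for all }j\in[J]. \tag{7}
$$

**Step 3: The top level is never updated.** Combining (5), (6), (7) and (P3) gives

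$$
\frac{2\Lambda S}{\nu}\le R+\frac\Lambda\nu\sum_{j=1}^J2^j(U_j+U_{j+1})\le R+\frac{3\Lambda S}{2\nu}.
$$

Since $\Lambda\ge2$, we get $S\le2R\nu/\Lambda\le n$. As $2^J>n$, it follows that $U_J=0$. There are also at most $n/2$ updates in total, so every query is answered in step 3 of Algorithm 2 within the cap of $T$ rounds.

**Step 4: The top level is accurate.** Fix $u$ with $|u|\le1$ and a number $\gamma>0$. Let $E_J^0(u)$ be the estimate of level $J$ in state $0$. By (P1) and (P2), except with probability $2e^{-\Lambda}$, both choices of sign satisfy

$$
\pm\gamma E_J^0(u)+H\gamma^2/2\ \ge\ \Psi_J(\pm\gamma u)\ \ge\ \pm\gamma P(u)-\Lambda/\nu .
$$

Taking $\gamma=\sqrt{2\Lambda/(H\nu)}$ gives $|E_J^0(u)-P(u)|\le\sqrt{2H\Lambda/\nu}\le\tau/2$.

The replay for level $J$ with the empty record generates at most $QT$ tests, all independent of $\Psi_J$. The last bound holds for all of them except with probability $2QTe^{-\Lambda}\le\beta/4$. When $U_J=0$, these are exactly the tests of the true run. Hence, in every round that returns an answer,

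$$
|\pi(u_q)-P(u_q)|\le\tfrac98J\tau+\tfrac12\tau\le2J\tau\qquad\text{for all }q\in[Q]. \tag{8}
$$

**Step 5: From tests to vectors.** Condition on all the data and on everything before a given round. Then $e=\pi(G)-P(G)$ is fixed, and the vectors $w_q$ are fresh.

For each point $z$, the variable $\langle w_q,G(z)\rangle$ is a centered Gaussian of variance at most $1$. Thus

$$
\mathbb E\big(|\langle w_q,G(z)\rangle|-\lambda\big)_+\le e^{-\lambda^2/2}=1/n .
$$

Integrating over $\pi$ and over $P$ gives

$$
\mathbb E\,\big|\lambda(\pi(u_q)-P(u_q))-\langle w_q,e\rangle\big|\le2/n .
$$

By Markov's inequality, this discrepancy exceeds $20/n$ with probability at most $0.1$. Also, $|\langle w_q,e\rangle|\ge\|e\|/2$ with probability at least $0.6$. So each $q$, independently and with probability at least $1/2$, satisfies

$$
\lambda\,|\pi(u_q)-P(u_q)|\ge\|e\|/2-20/n. \tag{9}
$$

Except with probability $T2^{-Q}\le\beta/4$, every round contains such a $q$. In a round that returns an answer, (8) and (9) then give $\|e\|\le4\lambda J\tau+40/n$. The four failure probabilities sum to at most $\beta$. ∎

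### A.2 Proof of Lemma 2

The potentials vanish at $0$, and the batches are independent in both settings.

**(P1).** The second derivative of $\Psi_0$ along $u$ is an average of variances of $u$, so it is at most $1$. For $j\ge1$, the bound $\|u(a)\|^2\le C$ shows that the second derivative is at most $2C+C$.

**(P3).** For every label $b$, we have $\log(\frac1C\sum_ce^{r(a,c)})\ge r(a,b)-\log C$. Moreover, $\log C\le\log n\le J$ gives $R\nu\le n$.

**(P2).** Given $(a,b)$, the mean of $\tilde b$ is the one-hot vector of $b$. Its coordinates are independent, and each lies in an interval of length $1/\rho$. Put $\gamma=\rho^2\le1$ and $s=\gamma\,r(a,b)$, so that $s^2\le\gamma\|r(a)\|^2$. Hoeffding's lemma gives

$$
\mathbb E\Big[e^{-\gamma\langle r(a),\tilde b\rangle-\gamma\|r(a)\|^2}\,\Big|\,a,b\Big]
\le e^{-s-\frac78\gamma\|r(a)\|^2}\le e^{-s-s^2/2}\le1-s+\frac{s^2}{2}.
$$

For $s\ge0$, the last inequality follows from $e^{-s}\le1-s+s^2/2$. For $s<0$, it follows from $\log(1-s)\ge-s-s^2/2$.

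Take the expectation over $(a,b)$, use $1+x\le e^x$, and multiply over the batch. Its members are independent, and the average law of their pairs $(a,b)$ is $P$ in both settings. The term $\frac12\mathbb E_D\|r(a)\|^2$ in (3) absorbs the contribution of $s^2/2$. We obtain

$$
\mathbb E\exp\big(-\gamma|S_j|\,(\Psi_j(r)-P(r))\big)\le1 .
$$

Finally, $\tanh x\ge4x/5$ on $[0,1/4]$, and $\lfloor n/J\rfloor\ge n/(2J)$. Hence $\gamma|S_j|\ge\nu$ in both settings, and Markov's inequality gives (P2). ∎

### A.3 Proof of Theorem 1

If $C>n$ the claim is trivial, since every answer has error at most $2$. Otherwise, substitute Lemma 2 into Lemma 1, and use $J=O(\log n)$ and $\Lambda=O(\log(Mn/\beta))$.

It remains to estimate the expectations under $D$ in the population setting. There are at most $QT(J+1)$ scalar expectations. The integrand is bounded by $1$ at level $0$, and by $C\eta T=\tau T/6$ at the other levels. There are also at most $M$ vector expectations, with integrands of norm at most $1$.

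Use fresh unlabeled examples for each expectation. Note that $\tau\ge n^{-1/2}$. By Chebyshev's inequality, which is dimension-free, polynomially many examples give accuracy $\tau/16$ for all the scalars and $1/n$ for all the vectors, except with total probability $\beta/4$. Section A.1 allows for the scalar errors, and the vector errors add $1/n$ to $\alpha$. ∎

### A.4 Proofs of Lemma 3 and Theorem 2

Define, at each $(x,y)$,

$$
\bar v=(\nabla^2_{yy}g)^{-1}\nabla_yf,\qquad \bar h=\nabla_xf-\nabla^2_{xy}g\,\bar v .
$$

The implicit function theorem gives $\nabla F(x)=\bar h(x,y^*(x))$ and shows that $y^*$ is $\kappa$-Lipschitz. By Assumptions 1 and 2, $\|\bar v\|\le\kappa$ and $\bar v$ is $(\kappa+\kappa^2)$-Lipschitz. Hence $\bar h$ is Lipschitz with constant $\ell(1+\kappa)^2\le4\ell\kappa^2$. It follows that $\|\nabla F\|\le2\ell\kappa$ and that $\nabla F$ is $8\ell\kappa^3$-Lipschitz.

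If $\alpha>1/(2\kappa)$, the lemma follows from $\|\nabla F\|\le2\ell\kappa$. So assume $\alpha\le1/(2\kappa)$. We show by induction that outer iteration $k$ starts with $\|y-y^*(x^k)\|\le3+D_0$. This holds for $k=0$.

Each iteration of step 1 multiplies this distance by at most $1-1/\kappa$ and adds at most $\alpha$. After $N$ iterations,

$$
\|y-y^*(x^k)\|\le1/n+\kappa\alpha\le2\kappa\alpha .
$$

In step 3, the error $e_t=\|v-\bar v(x^k,y)\|$ satisfies $e_0\le\kappa$ and

$$
e_{t+1}\le(1-1/\kappa)e_t+\alpha(1+\kappa+e_t)\le\big(1-1/(2\kappa)\big)e_t+2\kappa\alpha .
$$

Thus $e_N\le\kappa/n+4\kappa^2\alpha\le5\kappa^2\alpha$, and the final $v$ has norm at most $7\kappa/2$. Consequently,

$$
\|h^k-\nabla F(x^k)\|\le\ell\alpha\big(1+\tfrac72\kappa\big)+5\ell\kappa^2\alpha+8\ell\kappa^3\alpha\le18\ell\kappa^3\alpha .
$$

In particular $\|h^k\|\le11\ell\kappa^2$, so step 4 moves $y^*$ by at most $11/8$. The next outer iteration starts at distance at most $1+11/8\le3$, which completes the induction.

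By smoothness,

$$
F(x^{k+1})\le F(x^k)-\frac{\|\nabla F(x^k)\|^2-\|h^k-\nabla F(x^k)\|^2}{16\ell\kappa^3}.
$$

Summing over $k$ proves Lemma 3.

For Theorem 2, apply Theorem 1 to each of the two cascades. The other cascade has independent data and randomness, so it can be counted as part of the analyst. A union bound and Lemma 3 finish the proof. ∎

## Appendix B: Complete Proofs for Section 4.3

### B.1 Proof of Theorem 3

Changing a label changes the law of two signs in each of its reports. Each such sign has likelihood ratio at most $(1+\rho)/(1-\rho)$. This ratio equals $e^{\epsilon/(2J)}$ in the training-set setting, where a label has $J$ reports. It equals $e^{\epsilon/2}$ in the population setting, where a label has one report. In both cases the total ratio is at most $e^\epsilon$.

Different labels are randomized independently, and everything after Algorithm 1 depends on the labels only through the reports. Hence (2) holds. ∎

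### B.2 Proof of Theorem 4

We reduce to locally private distribution estimation. The estimation bound is known (Duchi et al., 2013; Barnes et al., 2020), and we include a proof for the class (2).

Let $\phi(x)=2\sqrt{1+\|x\|^2}$, and take

$$
g(x,y)=\tfrac12\|y-x\|^2,\qquad f(x,y;a,b)=\phi(x)-\langle y,\psi(a,b)\rangle,
$$

where $\|\psi\|\le1$ and $x^0=y^0=0$. The assumptions hold with the stated constants, and $\nabla F(x)=\nabla\phi(x)-P(\psi)$. Thus $\|\nabla F(\hat x)\|$ is the error of $\hat p=\nabla\phi(\hat x)$ as an estimate of $P(\psi)$.

**Part 1.** Let the features be constant, and let $\psi$ be the one-hot vector of the label. Suppose first that $C$ is even. For $\omega\in[-\frac12,\frac12]^{C/2}$, draw the labels independently from

$$
p(2c-1)=\frac{1+\omega_c}{C},\qquad p(2c)=\frac{1-\omega_c}{C}.
$$

Put $s_c(b)=\partial_{\omega_c}\log p(b)$. The score of the transcript with respect to $\omega_c$ is $\sum_i\mathbb E[s_c(b^i)\mid\Gamma]$. By (2), the labels are independent given $\Gamma$. The cross terms in the second moment of the score therefore equal $\mathbb E[s_c(b^i)s_c(b^{i'})]=0$.

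Let $\varphi_i(b)=\Pr[b^i=b\mid\Gamma]/p(b)$. This function has mean $1$ under $p$ and takes values in an interval $[t,e^\epsilon t]$. Its variance under $p$ is thus at most $(e^\epsilon t-1)(1-t)\le I_\epsilon$. Since $p(b)\ge1/(2C)$,

$$
\sum_c\mathbb E[s_c(b^i)\mid\Gamma]^2=\sum_c\frac{(\varphi_i(2c-1)-\varphi_i(2c))^2}{C^2}\le\frac2{C^2}\sum_b(\varphi_i(b)-1)^2\le\frac{4I_\epsilon}{C}.
$$

Hence the Fisher informations $\mathcal I_c(\omega)$ of the coordinates sum to at most $4nI_\epsilon/C$.

Give the $\omega_c$ independent priors with density $2\cos^2(\pi\omega_c)$, whose Fisher information is $4\pi^2$. The van Trees inequality (Gill & Levit, 1995) states that every estimator satisfies

$$
\mathbb E(\hat\omega_c-\omega_c)^2\ge\frac1{\mathbb E\,\mathcal I_c+4\pi^2}.
$$

Take $\hat\omega_c=C(\hat p_{2c-1}-\hat p_{2c})/2$ and sum over $c$ using the Cauchy–Schwarz inequality. Since $nI_\epsilon\ge C^2$,

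$$
\mathbb E\|\hat p-p\|^2\ge\frac2{C^2}\,\mathbb E\|\hat\omega-\omega\|^2\ge\frac1{8nI_\epsilon/C+4\pi^2C}\ge\frac{C}{48nI_\epsilon}.
$$

For odd $C$, use only $C-1\ge2C/3$ of the classes.

**Part 2.** Use two classes, identified with independent uniform signs $s_1,\dots,s_n$. On example $i$, let $\psi$ be $s_i$ times the $i$-th basis vector of $\mathbb R^n$, so that $P(\psi)=s/n$.

Given the transcript and the other signs, the odds of $s_i$ lie in $[e^{-\epsilon},e^\epsilon]$. Its conditional variance is therefore at least $1-\tanh^2(1/2)>3/4$. Summing over the coordinates gives $\mathbb E\|\hat p-s/n\|^2\ge3/(4n)$.

**Part 3.** Draw the training labels as in part 1, and let $\bar p$ be their histogram. Then $P(\psi)=\bar p$ and $\mathbb E\|\bar p-p\|^2\le1/n$. Hence

$$
\mathbb E\|\hat p-\bar p\|^2\ge\frac{C}{144nI_\epsilon}-\frac1n .
$$

If $C/I_\epsilon\ge288$, this is at least $C/(288nI_\epsilon)$. Otherwise, part 2 gives $3/(4n)\ge C/(384nI_\epsilon)$.

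In each part, some fixed instance attains at least the average error. ∎

## Appendix C: Complete Proofs for Section 5

### C.1 Proof of Theorem 5

Split the sample into $J$ batches of size $n'=\lfloor n/J\rfloor\ge2$, with empirical distributions $\hat P_j$. Put $L'=L+\log n'$ and define

$$
\Psi_0(r)=\log P_0(e^r),\qquad
\Psi_j(r)=\log\Big(\big(1-\tfrac1{n'}\big)\hat P_j(e^r)+\tfrac1{n'}P_0(e^r)\Big).
$$

We verify the hypotheses of Lemma 1 with $H=1$, $R=L$ and $\nu=n'/(16L'^2)$. Substituting these values into Lemma 1 then gives the theorem.

Each potential is the log-partition function of a probability distribution. This gives (P1), the normalization $\Psi_j(0)=0$, and the required form of $E_0$. Domination and Jensen's inequality give

$$
P_0(e^r)\ge e^{-L}P(e^r)\ge e^{P(r)-L}. \tag{10}
$$

Together with $R\nu\le n$, this is (P3).

For (P2), subtract a constant from $r$ so that $P(r)=0$. This does not change $\Psi_j(r)-P(r)$. By (10), we always have $\Psi_j(r)\ge-L'$. If $P_0(e^r)\ge n'$, then $\Psi_j(r)\ge0$ and there is nothing to prove.

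Otherwise $P(e^r)\le e^{L'}$. Let $w=\min\{r,2L'\}$ and $A=4L'$. Since $(r-2L')_+\le e^{r-2L'}$, we have

$$
P(w)\ge-e^{-L'}\ge-1/n'.
$$

For every real $w\le A/2$,

$$
\exp\big((1-e^w)/A\big)\le1-w/A. \tag{11}
$$

To check this, note that $e^w-1+A\log(1-w/A)$ vanishes at $0$ and has derivative $e^w-(1-w/A)^{-1}$. For $w\le0$ the derivative is nonpositive, because $e^{-w}\ge1-w/A$. On $[0,A/2]$ it is nonnegative, because $(1-w/A)^{-1}\le1+2w/A\le e^w$.

By (11) and independence,

$$
\mathbb E\exp\big(n'(1-\hat P_j(e^w))/A\big)\le(1-P(w)/A)^{n'}\le e^{1/A}.
$$

So, except with probability $e^{-t}$, we have $\hat P_j(e^r)\ge1-(At+1)/n'$. For $t\ge1$, this yields $e^{\Psi_j(r)}\ge1-x$, where $x=8L't/n'$.

If $x\le1/2$, then $\Psi_j(r)\ge-2x$. If $x>1/2$, then $\Psi_j(r)\ge-L'\ge-2L'x$. In both cases $\Psi_j(r)\ge-2L'x=-t/\nu$, which is (P2). ∎

### C.2 Proof of Corollary 1

Take $K=n$ and $\beta=1/n$, and output a uniformly random iterate. By Lemma 3 and the bound $\|\nabla F\|\le2\ell\kappa$, it suffices to supply an oracle whose squared error has the stated order.

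For part 2, apply Theorem 5 with $P_0=D\times\mathrm{Unif}[C]$ and $L=\max\{1,\log C\}$. For part 3, take $P_0$ uniform on $\mathcal Z$ and $L=\max\{1,\log|\mathcal Z|\}$.

For part 1, use the optimized unary encoding of Wang et al. (2017). The report has independent bits $z_c$, with mean $1/2$ for $c=b$ and mean $q=1/(e^\epsilon+1)$ otherwise. Its likelihood ratios are at most $(1-q)/q=e^\epsilon$. Theorem 5 therefore applies to the pairs $(a,z)$ with $L=\epsilon$, where $P_0$ is obtained by drawing $a\sim D$ and reporting a dummy label.

Replace each query $G$ by

$$
\tilde G(a,z)=\sum_cG(a,c)\,\frac{z_c-q}{1/2-q}.
$$

Given $(a,b)$, this has mean $G(a,b)$, and its norm is at most $5C$. Its centered summands are independent, have norm at most $5$, and have total variance $v\le25(1+Ce^{-\epsilon})\le50Ce^{-\epsilon}$.

Bernstein's inequality in Hilbert space (Pinelis, 1994) bounds the probability that their sum exceeds $t$ in norm by $2\exp(-t^2/(2v+10t))$. So there is $B=O(\sqrt{Ce^{-\epsilon}}\log(nC))$ with $\Pr[\|\tilde G\|>B]\le1/(nC)$.

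Submit the query $\tilde G\,\mathbf 1\{\|\tilde G\|\le B\}/B$ and multiply the answer by $B$. The truncation causes a bias of at most $5/n$. Since $L\le\log C$, Theorem 5 gives total error $\tilde O(\sqrt{C/(e^\epsilon n)})$. Optimality follows from part 1 of Theorem 4 and the inequality $I_\epsilon\le e^\epsilon/4$. ∎
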